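# Direct and inverse theorems for compression with spline Gabor frames

Claude

*Autonomous unpublished manuscript*

Signals in a modulation space can be approximated by $N$ Gabor atoms at a polynomial rate. The converse problem, to describe the signals which admit a given rate of best $N$-term approximation, is difficult because Gabor frames are redundant. We treat it for oversampled frames generated by B-splines and by standard windows such as those of Hann, Hamming and Blackman. We show that the modulation space $\mathcal M^p$, $0<p<2$, is exactly the intersection of the approximation spaces of two shifted copies of the frame. For a single frame the answer is different. Up to a limit set by the order of the window, the compression exponent of every signal is determined by the Besov smoothness of its Gabor coefficients in the frequency index, rather than by their size. The sharp Bernstein inequality has twice the expected exponent, and increasing the overlap can double the compression exponent.

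*Index Terms*—B-spline, Bernstein inequality, best $N$-term approximation, Gabor frame, inverse theorem, modulation space.

## I. INTRODUCTION

Audio signals are commonly represented by translated and modulated copies of a window function $h$,

$$h_{j,n}(x)=e^{2\pi i\beta nx}\,h(x-\alpha j),\qquad j,n\in\mathbb Z. \tag{1}$$

Let $\Sigma_N$ be the set of linear combinations of at most $N$ of these atoms. The compressibility of a signal $f\in\mathcal L^2(\mathbb R)$ is measured by the decay of

$$\sigma_N(f)=\inf_{g\in\Sigma_N}\|f-g\|_2 . \tag{2}$$

Throughout, the parameters $r>0$ and $p\in(0,2)$, and likewise $r_0$ and $p_0$, are coupled by

$$1/p=r+1/2 . \tag{3}$$

Dahlke, Heuer, Holzmann and Tafo [2] show that thresholding the canonical frame coefficients of a signal in the modulation space $\mathcal M^p$ gives the rate $N^{-r}$, and that a B-spline of order $k$ may serve as window if $p>1/k$. They estimate $p$ for an audio recording from the observed rate, and they expect no better rate from a larger overlap of the windows. This raises three questions about the best error (2), in which the coefficients are free. Does its decay determine the modulation space? Does a rough window limit it? Can overlap improve it?

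The first question goes back to Gröchenig and Samarah [12]. They characterize modulation spaces by approximation with local Fourier bases, while for Gabor frames only the direct estimate is available, see also [11, Section 12.4]. Gribonval and Nielsen [8] show that localization of a frame does not imply an inverse estimate. Their positive results [9, 10] require incoherence or a restricted isometry property, whereas finite subfamilies of a redundant Gabor frame are arbitrarily ill-conditioned. Ottosen and Nielsen [17] list the problem as open for their painless frames. An inverse estimate is stated in [21], but its proof applies a bound for canonical coefficients to arbitrary ones.

In this paper we answer the three questions for windows which are piecewise exponential polynomials, with a frequency step below the reciprocal of the window length.

- For each signal, the compression exponent equals the one predicted by the modulation spaces for all positions of the time grid except at most one. No smoothness of the window is needed.
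- For a fixed grid, we determine the exponent of every signal, up to the value $2k-1$, by an explicit condition on its Gabor coefficients.
- At the exceptional position the exponent can double, and within this range it cannot do more. Refining the time grid therefore improves the exponent for some signals, whereas refining the frequency grid does not.

Several of our tools have precedents. The reproducing filter in Lemma 7 is of the kind used by Harchaoui et al. [13] and Ostrovskii [16]. The estimate that it yields away from the knots is close to results of Rochberg [20] and Peller [19] on Hankel operators on the Paley–Wiener space; see [15] for the counterpart related to Gaussian windows. Pointwise bounds for exponential sums near the end of an interval are found in [6, 1]. The substitution in Lemma 8 is familiar from Fourier extension [14], and Lemma 12 follows DeVore and Popov [5]. Our main work is the inverse estimate across a knot. It is in the spirit of Pekarskii's inequality for rational functions [18], and relies on the sharp bound in Lemma 10.

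Section II introduces the frames. Section III contains the main results, and Section IV discusses overlap and denoising. Section V concludes, and all proofs are given in Section VI.

## II. MODULATION SPACES AND SPLINE GABOR FRAMES

We write $e_\omega(x)=e^{2\pi i\omega x}$ and $\hat f(\xi)=\int f\,\overline{e_\xi}$. An *exponential polynomial* is a finite linear combination of functions $x^le_\omega(x)$ with real $\omega$. We call $h$ a *spline window of order* $k\ge1$ for the step $\alpha$ if, for an integer $L\ge2$,

1. $h$ vanishes outside $[0,L\alpha]$ and is an exponential polynomial between consecutive points of $\alpha\mathbb Z$, which we call knots;
2. $h\in C^{k-2}(\mathbb R)$, a void condition for $k=1$;
3. $h$ has no zero in $(0,L\alpha)$, and its first and last pieces vanish exactly to order $k-1$ at $0$ and $L\alpha$, respectively.

The cardinal B-spline $N_k$ is an example whenever $1/\alpha\in\mathbb N$ and $k/\alpha\ge2$. Further examples are the rectangular and Hamming windows ($k=1$), the sine window ($k=2$), and the Hann and Blackman windows ($k=3$).

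From now on $h$ is a spline window of order $k$, and

$$0<\beta<1/(L\alpha). \tag{4}$$

Then (1) is a frame [3]. We denote by $\widetilde\Sigma_N\supset\Sigma_N$ the set of combinations of at most $N$ atoms $e_\omega h(\cdot-\alpha j)$ with arbitrary real frequencies $\omega$.

For $p\le 2$, the *modulation space* $\mathcal M^p$ consists of those $f\in\mathcal L^2(\mathbb R)$ whose short-time Fourier transform with a Gaussian window lies in $\mathcal L^p(\mathbb R^2)$. To describe it by coefficients, fix $0\le\chi\in C_c^\infty(-\alpha,\alpha)$ with $\sum_j\chi(\cdot-\alpha j)^2=1$, so that $\chi=1$ near $0$. Put

$$c_j(n)=\sqrt\beta\int f(x+\alpha j)\,\chi(x)\,e^{-2\pi i\beta nx}\,dx . \tag{5}$$

These are the coefficients of $f$ in a Parseval Gabor frame with a Schwartz window. Hence, by [11, Chapter 12] and [7],

$$\|f\|_{\mathcal M^p}\asymp\|c\|_{\ell^p(\mathbb Z^2)}. \tag{6}$$

The *approximation space* $\mathcal A^r$ is defined by finiteness of

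$$\|f\|_{\mathcal A^r}^p=\|f\|_2^p+\sum_{i\ge0}\big(2^{ir}\sigma_{2^i}(f)\big)^p. \tag{7}$$

We use the same notation for other dictionaries. For the unit vectors in $\ell^2$, Stechkin's theorem [4] states that $\mathcal A^r=\ell^p$ and $\sigma_N(c)\le N^{-r}\|c\|_{\ell^p}$.

Finally, the *compression exponent* and the *modulation exponent* of $f$ are

$$\rho(f)=\sup\{r\mid\sigma_N(f)=O(N^{-r})\},\qquad \rho_{\mathcal M}(f)=\sup\{r\mid f\in\mathcal M^p\},$$

where $\sup\emptyset=0$.

## III. DIRECT AND INVERSE THEOREMS

*Two time grids*

Shifting the frame by $\tau$ amounts to replacing $f$ by $f(\cdot+\tau)$.

**Theorem 1.** *Let $0<p<2$ and $\tau\notin\alpha\mathbb Z$. Then for all $f\in\mathcal L^2(\mathbb R)$,*

$$\|f\|_{\mathcal M^p}\asymp\|f\|_{\mathcal A^r}+\|f(\cdot+\tau)\|_{\mathcal A^r}.$$

*The same holds if $\widetilde\Sigma_N$ replaces $\Sigma_N$ in (2).*

**Corollary 2.** *For every $f\in\mathcal L^2(\mathbb R)$ we have $\rho(f(\cdot+\tau))\ge\rho_{\mathcal M}(f)$, with equality for all $\tau\in[0,\alpha)$ except at most one.*

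*Remark.* There is no condition linking $p$ and $k$, although $h\notin\mathcal M^p$ for $p\le1/k$. The saturation observed for spline windows in [2, Section V-B] is thus a feature of the thresholding scheme, and best approximation does not suffer from it.

*A single time grid*

Let $m=4k$. For a sequence $c$ on $\mathbb Z$ and an interval $J$, let $E(c;J)_p$ be the distance in $\ell^p(J\cap\mathbb Z)$ from $c$ to the polynomials of degree less than $m$. For $s\in\mathbb N$ put

$$\operatorname{osc}(c,s)_p=\Big(\frac1s\sum_{a\in\mathbb Z}E(c;[a,a+s])_p^p\Big)^{1/p}. \tag{8}$$

Using the rows $c_j$ from (5), define $\mathcal X^r$ by finiteness of

$$\|f\|_{\mathcal X^r}=\|f\|_2+\sup_{s\in\mathbb N}\,s^{-r/2}\Big(\sum_j\operatorname{osc}(c_j,s)_p^p\Big)^{1/p}. \tag{9}$$

This is a discrete Besov condition of type $B^{r/2}_{p,\infty}$ in the frequency index. Taking the zero polynomial shows that $\mathcal M^p\subset\mathcal X^r$.

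**Theorem 3.** *For every $r>0$ we have the Jackson inequality*

$$\sigma_N(f)\le\text{const.}\cdot N^{-r}(\log N)^{1+r}\,\|f\|_{\mathcal X^r},\qquad N\ge2. \tag{10}$$

*For $0<r<2k-1$ we have the Bernstein inequality*

$$\|g\|_{\mathcal X^r}\le\text{const.}\cdot N^r\,\|g\|_2,\qquad g\in\widetilde\Sigma_N. \tag{11}$$

*Consequently, for every $f\in\mathcal L^2(\mathbb R)$,*

$$\min(\rho(f),2k-1)=\sup\{r<2k-1\mid f\in\mathcal X^r\}. \tag{12}$$

*Remark.* A run of $s$ smoothly varying coefficients in one row represents a pulse of duration $1/s$ at a knot. Thresholding spends $s$ terms on it. We show that about $\sqrt s$ atoms suffice, and (11) shows that no choice of frequencies and coefficients does essentially better.

For the bases in [12], the Bernstein inequality in $\mathcal M^p$ has the exponent $r$. For spline Gabor frames this exponent is doubled.

**Theorem 4.** *Let $1/k<p<2$. Then*

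$$\sup_{0\ne g\in\Sigma_N}\frac{\|g\|_{\mathcal M^p}}{\|g\|_2}\asymp\sup_{0\ne g\in\widetilde\Sigma_N}\frac{\|g\|_{\mathcal M^p}}{\|g\|_2}\asymp N^{2r}. \tag{13}$$

*Moreover, every $f\in\mathcal L^2(\mathbb R)$ satisfies*

$$\min(\rho(f),2k-1)\le2\rho_{\mathcal M}(f). \tag{14}$$

*If $f(x)=x_+^\gamma\,\eta(x)$ with $-1/2<\gamma<k-1$, $\eta\in C_c^\infty(\mathbb R)$ and $\eta(0)\ne0$, then*

$$\rho_{\mathcal M}(f)=\gamma+1/2,\qquad \rho(f)=2\gamma+1 .$$

*Remark.* The range of $p$ cannot be enlarged, since $h\notin\mathcal M^{1/k}$. For the same reason (11) fails for $r>2k-1$, as the proof of (13) would otherwise place $h$ in $\mathcal M^{1/k}$.

## IV. OVERLAP AND DENOISING

A spline window for the step $\alpha$ is also one for the step $\alpha/K$, $K\in\mathbb N$. Oversampling in frequency and in time have different effects.

**Corollary 5.** *The value $\min(\rho(f),2k-1)$ is the same for all $\beta$ in (4), and it does not change if all real frequencies are admitted. In contrast, for every $K\ge2$ and $0<r<k-1/2$ there is a signal whose compression exponent is $r$ for the step $\alpha$ and $2r$ for the step $\alpha/K$.*

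If the overlap may grow with $N$, a fixed B-spline window even imitates all shorter ones.

**Proposition 6.** *Let $h=N_k$ and $\beta k<1$. There are constants $K_0,C$ such that for integers $K\ge K_0$ and $0<\epsilon<1/2$, each function $K^{1/2}N_k(Kx-j)e_{\beta n}(x)$, $j,n\in\mathbb Z$, is within $\mathcal L^2$-distance $\epsilon$ of a combination of at most $C\log(1/\epsilon)$ atoms (1) with $\alpha=1/K$.*

*Remark.* Consider the white noise model $dY=f\,dx+\varepsilon\,dW$ of [2]. The infimal risk of projection estimators onto spans of frame atoms is $\inf_N(\sigma_N(f)^2+\varepsilon^2N)$. It is $O(\varepsilon^{2-p})$ exactly when $\sigma_N(f)=O(N^{-r})$. The benchmark for thresholding is $\sum_{j,n}\min(\varepsilon^2,|c_j(n)|^2)$, whose exponent is governed in the same way by $\rho_{\mathcal M}(f)$. By Corollary 2, the two benchmarks have the same exponent for all grid positions but at most one. By Theorem 4, ideal subset selection is polynomially better for a cusp at a knot.

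## V. CONCLUSIONS AND OUTLOOK

Best approximation with spline Gabor frames detects modulation spaces exactly, provided that two time grids are used. A single grid has additional approximation power, which is located at its knots and is measured by (9).

Some questions remain. There is a logarithmic gap between (10) and (11), and (12) does not distinguish exponents above $2k-1$. The inverse estimates allow arbitrary frequencies, but the direct estimates use (4). Finally, we count atoms and do not restrict their coefficients, which may be very large in our construction.

## VI. PROOFS

By dilation we assume that $\alpha=1$, except in Section VI-D. Constants implied by $\lesssim$ may depend on the frame, on exponents and on fixed auxiliary functions, but not on the signal, $N$, $s$ or $\nu$.

For $B\in\mathcal L^2(\mathbb R)$ let $\|B\|_{W^p}^p=\sum_l\|B\|_{\mathcal L^2(l,l+1)}^p$. Hölder's inequality gives

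$$\|GB\|_{W^p}\le\Big(\sum_l\sup_{[l,l+1]}|G|^{1/r}\Big)^r\|B\|_2 . \tag{15}$$

Convolution with a rapidly decreasing sequence is bounded on every $\ell^p$. Hence for fixed $\eta\in C_c^\infty$,

$$\big\|\big((\hat\eta*B)(\beta n)\big)_n\big\|_{\ell^p}\lesssim\|B\|_{W^p}. \tag{16}$$

Given $g\in\widetilde\Sigma_N$, let $n_j$ be the number of its atoms whose support meets $(j-1,j+1)$. Since $\sum_jn_j\lesssim N$, Hölder's inequality also gives

$$\Big(\sum_j\big(n_j^{\,r}\,\|g\|_{\mathcal L^2(j-1,j+1)}\big)^p\Big)^{1/p}\lesssim N^r\|g\|_2 . \tag{17}$$

Let $V_0$ be the finite-dimensional space spanned by all translates of the exponential polynomials that form the pieces of $h$. The pieces of a combination of $N$ atoms with frequencies $\omega$ lie in $V=\sum_\omega e_\omega V_0$. This space is translation invariant, and $\dim V\lesssim N$.

### A. Proofs of Theorem 1 and Corollary 2

**Lemma 7.** *Let $V$ be a translation-invariant space of exponential polynomials with $\dim V\lesssim N$, and fix $T>0$. There is a continuous function $\varphi$, supported in $[-T,T]$, such that $\varphi*u=u$ for all $u\in V$, and such that $\Phi=\hat\varphi$ satisfies*

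$$0\le\Phi\le1,\qquad\sum_l\sup_{[l,l+1]}\Phi\lesssim N. \tag{18}$$

*Proof.* Let $(u_i)$ be an orthonormal basis of $V$ in $\mathcal L^2(0,T)$ and $v_i=u_i\mathbf 1_{(0,T)}$. Define $\varphi$ by $\Phi=T^{-1}\sum_i|\hat v_i|^2$. Then $\Phi\le1$ by Bessel's inequality, and $\int\Phi=\dim V/T$. The classical inequality $\|\Phi'\|_1\le2\pi T\|\Phi\|_1$ now yields (18). For $u\in V$, translation invariance gives

$$(\varphi*u)(x)=\frac1T\int_0^T\sum_iu_i(y)\,\big\langle u(x-y+\cdot),u_i\big\rangle_{\mathcal L^2(0,T)}\,dy=u(x).\qquad\square$$

Fix $x_0<1$ with $\operatorname{supp}\chi\subset[-x_0,x_0]$. For $s\in\mathbb N$, an *$s$-pulse* is a smooth function $\psi$, supported in $[-x_0,x_0]$, such that with fixed constants $C_\mu$,

$$|\psi^{(\mu)}(x)|\le C_\mu\,s^{1/2+\mu}(1+s|x|)^{-1-\mu},\qquad\mu\ge0. \tag{19}$$

Put $\Psi_s(x)=s^{1/2}(1+s\operatorname{dist}(x,\mathbb Z))^{-1}\mathbf 1_{[-L,L]}(x)$.

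**Lemma 8.** *Fix $\kappa>0$. For every $s$-pulse $\psi$ and $\nu\in\mathbb N$ there is $\psi^\nu\in\Sigma_{C\nu\sqrt s}$ with $|\psi-\psi^\nu|\lesssim\nu^{-\kappa}\Psi_s$ almost everywhere.*

*Proof.* We may assume that $\kappa\ge2k+1$ is an integer. Let $n=\lceil\nu\sqrt s\rceil$.

If $k\ge2$, let $P$ be the Taylor polynomial of degree $k-2$ of $\psi/h(\cdot+1)$ at $0$. Its coefficient of $x^\mu$ is $O(s^{1/2+\mu})$. If $k=1$, let $P=0$. By (4), the $1/\beta$-periodization of $\chi P$ equals $\chi P$ on the support of $h(\cdot+1)$. Its $n$-th Fourier sum has uniform error $\lesssim s^kn^{-\kappa}\le\nu^{-\kappa}s^{-1/2}$. Thus $h(\cdot+1)\chi P$ has an approximation of the required kind.

The remainder $\psi_1=\psi-h(\cdot+1)\chi P$ is smooth on either side of $0$ and vanishes there to order $k-1$. We treat its restriction to $x>0$. The other side is handled in the same way with the window $h(\cdot+L)$.

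Let $v=\psi_1/h$ on $(0,1)$ and $v=0$ on $[1,L]$. We have $|\psi_1^{(\mu)}(x)|\lesssim s^{1/2}(1+sx)^{k-1}(x+1/s)^{-\mu}$, and therefore

$$|v^{(\mu)}(x)|\lesssim s^{k-1/2}(x+1/s)^{-\mu}. \tag{20}$$

For $x\ge1/s$ this is Leibniz' rule. For $x<1/s$ it follows by writing $\psi_1(x)/x^{k-1}$ as an integral of $\psi_1^{(k-1)}$ with Taylor's formula.

On $[0,L]$ introduce

$$y=\frac{\cos(2\pi\beta(x-L/2))-\cos(\pi\beta L)}{1-\cos(\pi\beta L)},\qquad z=\sin(2\pi\beta(x-L/2)).$$

Since $\beta L<1$, the map $x\mapsto y$ is a diffeomorphism of $[0,L/2)$ onto $[0,1)$, the function $z$ has no zero there, and $y\asymp\min(x,L-x)$. Under $x\mapsto L-x$, the function $y$ is even and $z$ is odd. Hence

$$v=v_1(y)+z\,v_2(y)\quad\text{on }[0,L],$$

where $v_1(y)=v(x)/2$ and $v_2(y)=v(x)/(2z)$ for $x<L/2$. Both $v_i$ vanish near $y=1$ and satisfy (20) in the variable $y$.

By the chain rule, the even periodic functions $\tilde v_i(t)=v_i(\sin^2(t/2))$ satisfy

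$$|\tilde v_i^{(\mu)}(t)|\lesssim s^{k-1/2}\varrho(t)^{-\mu},\qquad\varrho(t)=\operatorname{dist}(t,2\pi\mathbb Z)+s^{-1/2}.$$

Their Taylor remainders of order $\kappa$ at $t$, with increment $u$, are $\lesssim s^{k-1/2}(|u|/\varrho(t))^\kappa$. For $|u|\le\varrho(t)/2$ use the $\kappa$-th derivative, and otherwise bound the terms separately.

Convolve $\tilde v_i$ with $nK(n\,\cdot)$, where $K$ is an even Schwartz function such that $\hat K=1$ near $0$ and $\hat K(\xi)=0$ for $2\pi|\xi|\ge1$. The result is a cosine polynomial of degree at most $n$, hence a polynomial $P_i(y)$ of that degree, and

$$|v_i(y)-P_i(y)|\lesssim s^{k-1/2}(n\varrho(t))^{-\kappa}\lesssim\nu^{-\kappa}s^{k-1/2}(1+sy)^{-\kappa/2}.$$

The function $h\cdot(P_1(y)+zP_2(y))$ belongs to $\Sigma_{2n+3}$. Since $|h|\lesssim y^{k-1}$, it approximates $hv$ as claimed. $\square$

For $\lambda\in\ell^2(\mathbb Z^2)$ define

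$$\mathcal T_{\psi,s}\lambda=\sum_{j,l}\lambda(j,l)\,(e_{\beta sl}\,\psi)(\cdot-j).$$

Whenever $|\psi|\le\Psi_s$, we have $\|\mathcal T_{\psi,s}\lambda\|_2\lesssim\|\lambda\|_{\ell^2}$. Indeed, for each $j$ apply Parseval's identity on intervals of length $1/(\beta s)$, and then use the bounded overlap in $j$. Apply this bound to $\psi-\psi^\nu$. If $\psi$ is an $s$-pulse and $\lambda$ has at most $N$ nonzero entries, we obtain

$$\sigma_{C\nu N\sqrt s}(\mathcal T_{\psi,s}\lambda)\lesssim\nu^{-\kappa}\|\lambda\|_{\ell^2}. \tag{21}$$

**Lemma 9.** *Let $\mathcal T$ be a bounded linear map between Hilbert spaces with dictionaries. Suppose that for every $\kappa$ we have $\sigma_{\nu N}(\mathcal Tx)\le C_\kappa\nu^{-\kappa}\|x\|$ for all $\nu,N\in\mathbb N$ and $x\in\Sigma_N$. Then $\mathcal T$ is bounded between the corresponding spaces $\mathcal A^r$.*

*Proof.* Put $x_{-1}=0$, and for $i\ge0$ choose $x_i\in\Sigma_{2^i}$ with $\|x-x_i\|\le\sigma_{2^i}(x)+2^{-i(r+1)}\|x\|$. Apply the hypothesis to $x_i-x_{i-1}$, $0\le i\le n$, with $\nu=\lceil2^{(n-i)/2}\rceil$ and $\kappa=2r+2$. This gives

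$$\sigma_{C2^n}(\mathcal Tx)\lesssim\sum_{i=-1}^n2^{-(n-i)(r+1)}\|x-x_i\|.$$

Multiply by $2^{nr}$ and take the $\ell^p$ quasi-norm in $n$. $\square$

*Proof of Theorem 1.* The function $\sqrt\beta\chi$ is a $1$-pulse, and $f=\mathcal T_{\sqrt\beta\chi,1}\,c$. By (21), Lemma 9, Stechkin's theorem and (6), we get $\|f\|_{\mathcal A^r}\lesssim\|f\|_{\mathcal M^p}$. Since $\mathcal M^p$ is translation invariant, this proves one direction.

For the converse, let $\eta$ be smooth, $1$-periodic and zero near $\mathbb Z$. Let $\mathcal Tf$ be the array of coefficients (5) of $\eta f$. We claim that for every $r_0>0$,

$$\|\mathcal Tg\|_{\ell^{p_0}}\lesssim N^{r_0}\|g\|_2,\qquad g\in\widetilde\Sigma_N. \tag{22}$$

Put $\eta_+=\chi\eta\mathbf 1_{(0,1)}$ and take an integer $\mu\ge r_0$. Apply Lemma 7 to the space $V$ of the $n_0$ atoms meeting $(-1,1)$, with $T$ so small that $\operatorname{supp}\eta_++[-\mu T,\mu T]\subset(0,1)$. Then

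$$\eta_+g=\eta_+\cdot\big(\varphi^{*\mu}*(g\mathbf 1_{(0,1)})\big).$$

By (15), (16) and (18), the sequence $\widehat{\eta_+g}(\beta n)$ has $\ell^{p_0}$ quasi-norm $\lesssim n_0^{r_0}\|g\|_{\mathcal L^2(0,1)}$. The same argument applies on $(-1,0)$ and in every other row. Now (17) gives (22).

By (22) and Stechkin's inequality, Lemma 9 applies to $\mathcal T$, for either choice of dictionary. Hence $\|\eta f\|_{\mathcal M^p}\lesssim\|f\|_{\mathcal A^r}$. Choose $\eta$ such that in addition $1-\eta$ vanishes near $\tau+\mathbb Z$. After translation, the same estimate gives $\|(1-\eta)f\|_{\mathcal M^p}\lesssim\|f(\cdot+\tau)\|_{\mathcal A^r}$. $\square$

*Proof of Corollary 2.* We have $\rho(f)=\sup\{r\mid f\in\mathcal A^r\}$, so the inequality follows from Theorem 1. If it were strict for two positions, Theorem 1 would give $f\in\mathcal M^p$ for some $r>\rho_{\mathcal M}(f)$. $\square$

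### B. Proof of the Bernstein inequality (11)

Let $\mathsf M$ be the Hardy–Littlewood maximal operator. Let $\mathsf P$ denote the Poisson integral, extended evenly to the lower half-plane.

**Lemma 10.** *Let $\Phi$ be as in Lemma 7, and put $w=-\log(1-\Phi)$ and $U=\mathsf Pw$. For fixed $b\ge1$ define*

$$U_s^*(\xi)=\sup\{U(x+iy)\mid0<y\le s,\ |x-\xi|<b+y\}.$$

*Then $w\in\mathcal L^1$, and $\int\min(1,U_s^*)^2\lesssim N\sqrt s$ for all $s\ge1$.*

*Proof.* Let $I_i$ be the components of $\{\Phi>1/2\}$ and $\ell_i$ their lengths. By (18), $\sum_i\ell_i\lesssim N$. We first show that

$$\int_{I_i}w\lesssim\ell_i(1+\ell_i). \tag{23}$$

By the Phragmén–Lindelöf theorem, $|1-\Phi(\zeta)|\le e^{2\pi T|\operatorname{Im}\zeta|}$. Let $a$ be an endpoint of $I_i$. On the disc $|\zeta-a|<2\ell_i$, the function $4\pi T\ell_i-\log|1-\Phi|$ is nonnegative and superharmonic, and its value at $a$ is $4\pi T\ell_i+\log2$.

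The mean of such a function over the middle half of a diameter is at most an absolute constant times its value at the centre. For harmonic functions this is Harnack's inequality. For Green functions it follows from the integrability of the logarithm if the pole lies within three quarters of the radius, and from Harnack's inequality otherwise. The Riesz decomposition gives the general case, and (23) follows.

Outside the intervals $I_i$ we have $w\le2\Phi$. Let $w''$ be the restriction of $w$ to the intervals with $\ell_i>\sqrt s$, and let $w'=w-w''$. By (23), $w\in\mathcal L^1$ and $\|w'\|_1\lesssim N\sqrt s$.

Discard all $\xi$ within distance $4b$ of $\{\Phi>1/2\}$, or within distance $4b\ell_i\sqrt s$ of an interval $I_i$ with $\ell_i>\sqrt s$. By (18), this set has measure $\lesssim N\sqrt s$. For the remaining $\xi$,

$$U_s^*(\xi)\lesssim\sup_{|t-\xi|\le4b}\Phi(t)+\mathsf Mw'(\xi)+s\sum_{\ell_i>\sqrt s}\frac{\ell_i^2}{\operatorname{dist}(\xi,I_i)^2}.$$

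Here the first term covers the contribution of $[\xi-4b,\xi+4b]$ to the Poisson integral, and the second covers the rest of $w'$. The third covers $w''$, by (23) and since $4b\ell_i\sqrt s\ge2(b+s)$.

The first term has integral $\lesssim N$. Over the remaining set, the third has integral $\lesssim\sqrt s\sum_i\ell_i$. The weak type inequality for $\mathsf M$ gives $\int\min(1,\mathsf Mw')^2\lesssim\|w'\|_1$. $\square$

Define $SF(n)=\sqrt\beta\,(\hat\chi*F)(\beta n)$, and for $D\in C^m(\mathbb R)$ let

$$[D]_s^p=s^{1+mp}\sum_l\sup_{[ls,(l+1)s]}|D^{(m)}|^p.$$

**Lemma 11.** *For $B\in\mathcal L^2$ and $D\in C^m\cap\mathcal L^2$ we have $\operatorname{osc}(S(B+D),s)_p\lesssim\|B\|_{W^p}+[D]_s$.*

*Proof.* For $B$ use the zero polynomial and (16). For $D$, Taylor's formula gives $\operatorname{osc}(SD,s)_p\lesssim[\hat\chi*D]_s$. The rapid decay of $\hat\chi$ gives $[\hat\chi*D]_s\lesssim[D]_s$, uniformly in $s\ge1$. $\square$

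By (17) and translation, (11) follows once we show that

$$\operatorname{osc}(c_0,s)_p\lesssim(N\sqrt s)^r \tag{24}$$

for all $g\in\widetilde\Sigma_N$ with $\|g\|_{\mathcal L^2(-1,1)}=1$.

*Reduction to large $r$*

If $J=[a,a+s]$ with $s\ge m$ and $\deg P<m$, then

$$\sup_J|P|\lesssim s^{-1/p}\|P\|_{\ell^p(J\cap\mathbb Z)}. \tag{25}$$

To see this, interpolate at $m$ nodes with spacing $\lfloor s/m\rfloor$ and average over their offsets. By (25) and Hölder's inequality, a best approximation $P$ of $c$ in $\ell^{p_0}(J\cap\mathbb Z)$ satisfies $\|P\|_{\ell^2(J\cap\mathbb Z)}\lesssim\|c\|_{\ell^2(J\cap\mathbb Z)}$. For $s<m$ the oscillation vanishes. Hölder's inequality therefore gives

$$\operatorname{osc}(c,s)_p\lesssim\operatorname{osc}(c,s)_{p_0}^{r/r_0}\,\|c\|_{\ell^2}^{1-r/r_0},\qquad r<r_0.$$

So it suffices to prove (24) for $k-1/2<r<2k-1$. In this range $kp<1$, and $\operatorname{osc}(\cdot,s)_p^p$ is subadditive.

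*Representation by a rational function*

Let $u_-,u_+\in V$ be the pieces of $g$ on $(-1,0)$ and $(0,1)$, and let $u=u_+-u_-$. Since $h\in C^{k-2}$, we have $u=\sum_\omega e_\omega u_\omega$, where each $u_\omega\in V_0$ vanishes to order $k-1$ at $0$. Thus

$$R(\zeta)=\int_0^\infty u(x)e^{-2\pi i\zeta x}\,dx,\qquad\operatorname{Im}\zeta<0,$$

extends to a rational function $R=\sum_\omega R_\omega$, with $R_\omega(\zeta)=O(|\zeta|^{-k})$ at infinity. The poles $\lambda$ of $R_\omega$ are real and satisfy $e_\lambda\in V$. They form a set of diameter less than some $b\ge1$ which depends only on $h$.

Apply Lemmas 7 and 10 with this $b$, and with $T$ so small that $\operatorname{supp}\chi+[-mT,mT]\subset(-1,1)$. Let $v=g\mathbf 1_{(-1,1)}$ and $g_*=u_-+u\mathbf 1_{(0,\infty)}$.

The function $g_*-\varphi*g_*$ vanishes outside $[-T,T]$, and it equals $v-\varphi*v$ on that interval. Its Fourier transform is $(1-\Phi)R$. Therefore $\|e^{-w}R\|_2\le1$. Now write

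$$g_*=\varphi^{*m}*g_*+\sum_{i=0}^{m-1}\varphi^{*i}*(g_*-\varphi*g_*)$$

and multiply by $\chi$. We obtain

$$c_0=SF,\qquad F=\Phi^m\hat v+(1-\Phi^m)R,\qquad\|F\|_2\lesssim1. \tag{26}$$

Every nonzero rational function $Q$ with only real poles satisfies $\log|Q|\le\mathsf P(\log|Q|)$ off the real axis. Indeed, this holds for each linear factor, with equality if its zero is real. For $0\le w_1\in\mathcal L^1$ with $e^{-w_1}Q\in\mathcal L^2$, Jensen's inequality then gives

$$|Q(x+iy)|\le e^{\mathsf Pw_1(x+iy)}\,\mathsf M(e^{-w_1}Q)(x),\qquad y\ne0. \tag{27}$$

In particular, $|R(x+iy)|\le e^{U(x+iy)}A(x)$, where $A=\mathsf M(e^{-w}R)$ and $\|A\|_2\lesssim1$.

*Clustering the frequencies*

For $t\ge1$ let $O_t=\{U_t^*>1\}$. This is the union of the intervals $(x-b-y,x+b+y)$ with $0<y\le t$ and $U(x+iy)>1$. By Lemma 10, $|O_t|\lesssim N\sqrt t$.

The set $O_s$ has finitely many components, each of length at least $2$, and $w\le1$ outside $O_s$. At a pole of $R_\omega$ we have $\Phi=1$ and hence $w=\infty$. Therefore all poles of a given $R_\omega$ lie in a single component of $O_s$.

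Call a component $I$ of $O_s$ *short* if $|I|\le s$, and *long* otherwise. If $|I|\le t\le s$, all intervals that make up $I$ have $y\le t$, so that $I\subset O_t$. Hence

$$\sum_{|I|\le t}|I|\lesssim N\sqrt t,\qquad1\le t\le s. \tag{28}$$

*Bounding the short components*

In this step, sums run over short components. Let $\Gamma_I$ be the positively oriented boundary of the square with diagonal $I$. Since the endpoints of $I$ lie outside $O_s$, we have $U\le1$ on $\Gamma_I$. Thus $|R(x+iy)|\le eA(x)$ at its nonreal points.

Let $R_I$ be the sum of those $R_\omega$ whose poles lie in $I$. By the residue theorem, for almost every real $\xi$,

$$G_I(\xi):=\frac1{2\pi i}\int_{\Gamma_I}\frac{R(\zeta)}{\xi-\zeta}\,d\zeta=R_I(\xi)-R(\xi)\mathbf 1_I(\xi).$$

The Cauchy integral of a test function $\psi$ at $x+iy$ is $\lesssim\mathsf M\psi(x)+\mathsf MH\psi(x)$, where $H$ is the Hilbert transform. With $a_I=\|A\|_{\mathcal L^2(I)}$, duality therefore gives

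$$\|G_I\|_2\lesssim a_I,\qquad\Big\|\sum_IG_I\Big\|_2\lesssim1. \tag{29}$$

Since $R_I=O(|\zeta|^{-k})$, the integrals $\int_{\Gamma_I}R(\zeta)\zeta^i\,d\zeta$ vanish for $0\le i\le k-2$. Let $\xi_I$ be the centre of $I$. Subtracting the Taylor polynomial of the Cauchy kernel at $\zeta=\xi_I$, we get

$$|G_I^{(i)}(\xi)|\lesssim a_I|I|^{k-1/2}|\xi-\xi_I|^{-k-i},\qquad|\xi-\xi_I|\ge|I|,\quad 0\le i\le m. \tag{30}$$

Using a smooth cutoff at scale $s$, write $G_I=B_I+D_I$, where $B_I$ is supported in $|\xi-\xi_I|\le2s$ and $D_I$ in $|\xi-\xi_I|\ge s$. Apply (15) and (29) for $|\xi-\xi_I|\le|I|$, and (30) elsewhere. Since $kp<1<(k+m)p$,

$$\|B_I\|_{W^p}^p+[D_I]_s^p\lesssim a_I^p\,|I|^{(k-1/2)p}s^{1-kp}=a_I^p\big(|I|\,(s/|I|)^\vartheta\big)^{rp},$$

where $\vartheta=1-(k-1/2)/r$. The assumption $r<2k-1$ means that $\vartheta<1/2$. Grouping the lengths dyadically and using (28), we find

$$\sum_I|I|\,(s/|I|)^\vartheta\lesssim\sum_{i\ge0}N\sqrt{2^{-i}s}\;2^{i\vartheta}\lesssim N\sqrt s.$$

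Now Lemma 11, Hölder's inequality and $\sum_Ia_I^2\lesssim1$ yield

$$\operatorname{osc}\Big(S\sum_IG_I,\,s\Big)_p\lesssim(N\sqrt s)^r. \tag{31}$$

*Bounding the long components*

Let $\Omega$ be the union of the long components. There are $\lesssim N/\sqrt s$ of them. The function $Q=R-\sum_{I\text{ short}}R_I$ has all its poles in $\Omega$. If $\Omega$ is empty, then $Q=0$, and we put $D=0$ and $\delta=\infty$. Assume now that $\Omega\neq\emptyset$.

On the real line, $Q+\sum_IG_I$ vanishes on the short components and equals $R$ elsewhere. Put $w_1=w\mathbf 1_\Omega$ and $q=e^{-w_1}Q$. By (29), and since $w\le1$ outside $O_s$, we have $\|q\|_2\lesssim1$.

Let $\delta(\xi)=\operatorname{dist}(\xi,\Omega)$. For $\delta(\xi)\ge s$ define $\ell(\xi)$ by

$$\frac1{\ell(\xi)}=\max\Big(\frac1{\delta(\xi)},\ \int_\Omega\frac{w(t)}{(t-\xi)^2}\,dt\Big).$$

The integral is at most $2\pi U(\xi+is)/s$. Moreover $U(\xi+is)\le1$, since otherwise $\xi$ would lie in a long component. Hence $\ell\ge s/(2\pi)$, and Lemma 10 gives

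$$\int_{\delta\ge s}(s/\ell)^2\lesssim\int_{\delta\ge s}(s/\delta)^2+\int\min(1,U_s^*)^2\lesssim N\sqrt s. \tag{32}$$

On the disc $|\zeta-\xi|\le\ell(\xi)/2$, the function $Q$ is holomorphic and $\mathsf Pw_1\le1$. By (27), the mean of $|Q|$ over this disc is $\lesssim A_1(\xi)$, where $A_1=\mathsf M\mathsf Mq$ and $\|A_1\|_2\lesssim1$. Cauchy's estimates give

$$|Q^{(i)}(t)|\lesssim\ell(\xi)^{-i}A_1(\xi),\qquad|t-\xi|\le s/(8\pi),\quad 0\le i\le m.$$

Let $D=\eta Q$, where $0\le\eta\le1$ is smooth, vanishes for $\delta\le2s$, equals $1$ for $\delta\ge3s$, and satisfies $|\eta^{(i)}|\lesssim s^{-i}$. Note that $\ell\asymp s$ where $s\le\delta\le4s$. By Hölder's inequality, (32) and $m/r\ge2$,

$$[D]_s^p\lesssim\int_{\delta\ge s}(s/\ell)^{mp}A_1^p\lesssim\Big(\int_{\delta\ge s}(s/\ell)^{m/r}\Big)^{rp}\lesssim(N\sqrt s)^{rp}. \tag{33}$$

*Conclusion of the proof*

Put $B=F-\sum_IG_I-D$ and $Z=O_s\cup\{\delta<3s\}$. Since $|D|\le|q|$, we have $\|B\|_2\lesssim1$. The set $Z$ meets $\lesssim N\sqrt s$ of the intervals $[l,l+1]$, so (15) gives $\|B\mathbf 1_Z\|_{W^p}\lesssim(N\sqrt s)^r$.

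Outside $Z$ we have $B=F-R=\Phi^m(\hat v-R)$, and $\|R\mathbf 1_{Z^c}\|_2\le e$. By (15) and (18), $\|B\mathbf 1_{Z^c}\|_{W^p}\lesssim N^r$. Together with (26), (31), (33) and Lemma 11, this proves (24). $\square$

### C. Proofs of (10), (12) and Theorem 4

**Lemma 12.** *There is a finite set $\Theta\subset C_c^\infty(\mathbb R)$ such that the coefficients (5) of every $f\in\mathcal X^r$ have a representation*

$$c_j(n)=\sum_{i\ge0}\sum_{\theta\in\Theta}\sum_l\lambda_{i,\theta}(j,l)\,2^{-i/2}\,\theta(2^{-i}n-l), \tag{34}$$

*convergent in $\ell^2(\mathbb Z^2)$, with*

$$\|\lambda_{i,\theta}\|_{\ell^p}\lesssim2^{-ir/2}\|f\|_{\mathcal X^r},\qquad\|\lambda_{i,\theta}\|_{\ell^2}\lesssim\|f\|_2.$$

*Proof.* Consider one row $c=c_j$. Take $\theta_0\in C_c^\infty(-1,1)$ with $\sum_l\theta_0(\cdot-l)=1$. Let $P_{i,l}$ be a best $\ell^p$ approximation of $c$ of degree less than $m$ on $J_{i,l}=[2^i(l-m),2^i(l+m)]$, and put

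$$S_i(n)=\sum_lP_{i,l}(n)\,\theta_0(2^{-i}n-l).$$

By (25), $|S_i|\lesssim2^{-i/2}\|c\|_{\ell^2}$. Hence $c=c-S_0+\sum_{i\ge0}(S_i-S_{i+1})$ pointwise.

The sequence $c-S_0$ is a combination of the $\theta_0(\cdot-l)$, with coefficients bounded by $E(c;J_{0,l})_p$. Further,

$$(S_i-S_{i+1})(n)=\sum_{|l-2l'|\le2}(P_{i,l}-P_{i+1,l'})(n)\,\theta_0(2^{-i}n-l)\,\theta_0(2^{-i-1}n-l').$$

Expand each polynomial in powers of $y=2^{-i}n-l$. This gives (34), where $\Theta$ consists of $\theta_0$ and the functions $y^\mu\theta_0(y)\theta_0((y+a)/2)$ with integers $0\le\mu<m$ and $|a|\le2$.

Since $J_{i,l}\subset J_{i+1,l'}$, (25) bounds the coefficients $\lambda_{i,\theta}(j,l)$ by a constant times

$$2^{-ir}E(c;J_{i+1,l'})_p\lesssim\|c\|_{\ell^2(J_{i+1,l'}\cap\mathbb Z)}.$$

Also $\sum_{l'}E(c;J_{i+1,l'})_p^p\lesssim\operatorname{osc}(c,8m2^i)_p^p$. Summation over $j$ gives both bounds, and the first of them implies convergence in $\ell^2$. $\square$

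*Proof of (10).* Let $\psi$ be an $s$-pulse and $\lambda\in\ell^p(\mathbb Z^2)$. Order the entries of $\lambda$ by decreasing modulus and split them into consecutive blocks of $2^\mu$ entries, $\mu\ge0$. Block $\mu$ has $\ell^2$ norm at most $2^{-\mu r}\|\lambda\|_{\ell^p}$.

Given $\mu_0$, drop the blocks with $\mu\ge\mu_0$. Apply (21) to the others, with $\nu=\lceil2^{(\mu_0-\mu)/2}\rceil$ and $\kappa=2r+2$. This uses $\lesssim2^{\mu_0}\sqrt s$ atoms, and none if $\mu_0=0$. The error is $\lesssim2^{-\mu_0r}\|\lambda\|_{\ell^p}$. Hence

$$\sigma_N(\mathcal T_{\psi,s}\lambda)\lesssim(\sqrt s/N)^r\,\|\lambda\|_{\ell^p},\qquad N\ge1. \tag{35}$$

Let $\|f\|_{\mathcal X^r}=1$. By (34), $f=\sum_{i,\theta}f_{i,\theta}$, where $f_{i,\theta}=\mathcal T_{\psi,s}\lambda_{i,\theta}$ with $s=2^i$ and

$$\psi=\sqrt{\beta/s}\;\chi\sum_n\theta(n/s)\,e_{\beta n}.$$

By Poisson summation and $\beta<1/2$, this function is an $s$-pulse. Therefore $\sigma_N(f_{i,\theta})\lesssim N^{-r}$ by (35), and $\|f_{i,\theta}\|_2\lesssim2^{-ir/2}$.

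Drop the terms with $2^i>N^2$, and distribute $N$ atoms equally among the $O(\log N)$ others. This proves (10) for large $N$. For bounded $N$ it is trivial. $\square$

*Proof of (12).* If $f\in\mathcal X^r$, then $\rho(f)\ge r$ by (10). Conversely, let $r<r_0<\min(\rho(f),2k-1)$, and choose $g_i\in\Sigma_{2^i}$ with $\|f-g_i\|_2=O(2^{-ir_0})$. By (11),

$$\|g_{i+1}-g_i\|_{\mathcal X^r}=O(2^{-i(r_0-r)}).$$

The power $\min(1,p)$ of the seminorm in (9) is subadditive. By Fatou's lemma, it is also lower semicontinuous on $\mathcal L^2$. Hence $f\in\mathcal X^r$. $\square$

*Proof of Theorem 4.* Let $g\in\widetilde\Sigma_N$ with $\|g\|_2=1$. Since $p>1/k$, we can choose $r_0\in(2r,2k-1)$. Apply (11) and Lemma 12 with $r_0$, and put $t_i=2^{i/2}/N$. Then $\|\lambda_{i,\theta}\|_{\ell^{p_0}}\lesssim t_i^{-r_0}$ and $\|\lambda_{i,\theta}\|_{\ell^2}\lesssim1$. Hölder's inequality and the inclusion $\ell^{p_0}\subset\ell^p$ give

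$$\|\lambda_{i,\theta}\|_{\ell^p}\lesssim\min(t_i^{-r},t_i^{-r_0}).$$

Level $i$ of (34) thus has $\ell^p$ quasi-norm

$$\lesssim2^{ir}\min(t_i^{-r},t_i^{-r_0})=N^{2r}\min(t_i^{\,r},t_i^{\,2r-r_0}).$$

Summing two geometric series proves the upper bound in (13). The telescoping argument used for (12) then gives (14).

For the lower bound, consider the $s$-pulse $\psi=s^{1/2}\chi(s\,\cdot)$ for large $s$. Its coefficients in row $0$ are $\sqrt{\beta/s}\,\hat\chi(\beta n/s)$. For some fixed $a>0$, at least $as$ of them exceed $as^{-1/2}$ in modulus. Fix $\nu$ in Lemma 8 so large that $\|\psi-\psi^\nu\|_2^2\le a^3/8$. Then at least $as/2$ coefficients of $\psi^\nu\in\Sigma_{C\nu\sqrt s}$ exceed $as^{-1/2}/2$. Hence $\|\psi^\nu\|_{\mathcal M^p}\gtrsim s^r\|\psi^\nu\|_2$, and it remains to take $s\asymp N^2$.

Finally, let $f=x_+^\gamma\eta$. Apart from $c_0$, only finitely many rows are nonzero, and these decrease rapidly. The standard asymptotics for Fourier transforms of algebraic singularities give

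$$|c_0(n)|\asymp|n|^{-1-\gamma}\quad(|n|\to\infty),\qquad|\hat f^{(i)}(\xi)|\lesssim(1+|\xi|)^{-1-\gamma-i}.$$

Thus $\rho_{\mathcal M}(f)=\gamma+1/2$. Take $r=2\gamma+1$, and split $\hat f=B+D$ by a smooth cutoff at $|\xi|\asymp s$. Since $c_0=S\hat f$, Lemma 11 gives

$$\operatorname{osc}(c_0,s)_p\lesssim s^{1/p-1-\gamma}=s^{r/2}.$$

Hence $\rho(f)\ge2\gamma+1$ by (10). Equality follows from (14), because $2\gamma+1<2k-1$. $\square$

### D. Proofs of Section IV

*Proof of Corollary 5.* Since (11) holds on $\widetilde\Sigma_N$, the proof of (12) also applies to the exponent defined with all real frequencies. That exponent does not involve $\beta$, which proves the first claim.

For the second, translate the cusp of Theorem 4 with $\gamma=r-1/2$ to the point $\alpha/K$. For the step $\alpha/K$ its exponent is $2r$. For the step $\alpha$, the exceptional position in Corollary 2 is $\tau=\alpha/K$, so the exponent at $\tau=0$ is $r$. $\square$

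*Proof of Proposition 6.* It suffices to treat $j=n=0$. Let $\nabla_tf=f-f(\cdot-t)$. Since $N_k=\nabla_1^kx_+^{k-1}/(k-1)!$ and differences commute,

$$K^{k-1/2}\,\nabla_{1/K}^kN_k(x)=\sum_{i=0}^k(-1)^i\binom ki\,K^{1/2}N_k(K(x-i)).$$

The left side is a combination of $k+1$ atoms. Choose $K_0$ with $k/K_0<\min(1/2,\,1/\beta-k)$. The term $i=0$ is then supported in $[0,1/2]$, and the others in $[1,k+k/K_0]$. These are disjoint closed arcs modulo $1/\beta$.

Convolve the indicator function of a slightly enlarged first arc with the normalized periodic kernel $\cos^{2\nu}(\pi\beta x)$. The resulting trigonometric polynomial of degree $\nu$ is within $O(e^{-c\nu})$ of $1$ on the first arc and of $0$ on the second. Multiply the identity by this polynomial and take $\nu\asymp\log(1/\epsilon)$. $\square$
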